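\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\good}{\mathcal{C}}
\newcommand{\LD}{\mathcal{L}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Making Imposters Commit:\\ Sparse Low-Rank Crowdsourcing in One Round and in Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A manager assigns about $k$ of $m$ items to each of $n\le m$ raters. An unknown set of $\alpha n$ raters is reliable: their ratings are independent, lie in $[0,1]$, and have a mean matrix of rank $r$. The other raters collude, and read the reliable ratings before giving their own. We ask how well the reliable raters' preferences can be estimated, in mean squared error, with no trusted data. Without adversaries the answer is $\rho=rm/(\alpha nk)$. With adversaries it depends on timing. If all ratings are collected in one round, the optimal error is $\min\{1,\rho+\sqrt{\rho(1-\alpha)/\alpha}\}$, up to a factor $O(\log k)$. If they are collected in two rounds and $k\le m^{1/3}$, a polynomial-time algorithm has error $O(\rho\log^2k)$ for every $\alpha$. Up to the logarithms, this cannot be improved by further rounds, by adaptive queries, or by being told who is reliable. The two-round algorithm needs neither $\alpha$ nor $r$, and gives the corresponding guarantee to every subgroup of reliable raters.
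\end{abstract}

\section{Introduction}

Can people with different tastes learn from one another's ratings when most of the crowd may be fake? \citet{SVC16} showed that a fake majority can be overcome when the reliable raters roughly agree. With $n$ raters and $n$ items, of which an $\alpha$ fraction of the raters is reliable, a manager can find the best $\beta$ fraction of the items to within $\epsilon$. This takes $\tilde O(1/\beta\alpha^3\epsilon^4)$ ratings per rater and a few ratings by the manager.

Two features of that result call for a closer look. It assumes one common ranking, whereas sincere reviewers of films, products or essays disagree. The usual model for such disagreement is a low-rank matrix. It also fixes an order of play: the adversaries may read the whole crowd's ratings before answering, and only the manager moves after them. The same paper asks whether querying the crowd sequentially can save work.

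We determine the cost of adversaries in the sparse low-rank model, up to logarithmic factors, and find that the order of play decides it. The model asks for little:
\begin{itemize}
\item Nobody is trusted. The manager assigns items but rates none.
\item The reliable raters may be an arbitrarily small minority.
\item The adversaries may know every reliable rater's rating of every item.
\item Ratings are bounded, but no incoherence or condition number is assumed.
\end{itemize}

Concretely, there are $n$ raters and $m\ge n$ items. The $\alpha n$ reliable raters give independent ratings in $[0,1]$, whose means form a matrix of rank at most $r$. In each \emph{round} the manager publishes an assignment of items to raters, and everyone answers. Each rater is assigned at most $k$ items overall, in expectation. Let $R_T$ be the minimax mean squared error, over the entries of the reliable rows, of protocols with $T$ rounds. Put
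\[
\rho=\frac{rm}{\alpha nk},\qquad \gamma=\frac{1-\alpha}{\alpha}.
\]
Here $\rho$ is the classical rate of noisy matrix completion for the reliable raters alone \citep{KMO10,KLT11}, and $\gamma$ is the number of fake raters per reliable one.

\begin{theorem}\label{thm:intro}
There are absolute constants $c,C>0$ such that, for $n\le m$ and $2\le k\le m$,
\[
\frac{c}{\log k}\min\{1,\rho+\sqrt{\gamma\rho}\}\;\le\;R_1\;\le\;C\min\{1,\rho+\sqrt{\gamma\rho}\}.
\]
If also $k\le m^{1/3}$, then for every $T\ge2$,
\[
c\min\{1,\rho\}\;\le\;R_T\;\le\;C\rho\log^2k .
\]
Both upper bounds are attained in polynomial time.
\end{theorem}

The number of adversaries does not appear in the second bound. In two rounds, the reliable raters do nearly as well as they would if the others were absent. In one round they do not. For $m=n$, $r=1$ and just $1\%$ fake raters, the error decays like $1/\sqrt k$ in one round and like $1/k$ in two, up to logarithms. All logarithms are in $k$, so the work per rater needed for a given error stays constant as $m=n$ grows.

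Why should a second round matter, when our protocol does not even use the first answers to choose the second questions? In one round, adversaries can invent communities whose tastes fit the sampling noise of small groups of reliable raters. Each rater in such a group then belongs equally well to a real community and to a fake one. In two rounds, the adversaries must commit to their invented tastes before the second sample is drawn. We prove that they can commit to only $k$ directions, however many of them there are.

The closest earlier work on low-rank ratings is by \citet{CXCS16}. For square incoherent matrices observed at rate $p=k/m$, they recover the reliable part exactly when $\gamma\lesssim p/(r^{3/2}\log^3m)$, and show that exact recovery is impossible once $\gamma\gtrsim p/r$. \citet{KLT17} treat noisy entries, with an error term that grows with the corrupted fraction. Neither result applies to a fake majority. Chen et al.\ assume that the reliable sampling pattern is independent of the fake ratings. Theorem~\ref{thm:intro} shows that at larger $\gamma$, independence of this kind changes the optimal rate.

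Our upper bounds combine concentration of sparse random graphs \citep{LLV17}, reweighting by leverage scores \citep{CLMMPS15,CMP16}, and filtering \citep{DKKLT21}. The main new steps are a bound on the spectrum of an adversarially filled random pattern (Lemma~\ref{lem:rank}), a way to halve a subspace that serves every low-rank group at once (Lemma~\ref{lem:halve}), and the one-round attack (Appendix~\ref{app:frame}).

\section{Algorithm and Intuition}\label{sec:alg}

We describe the two-round protocol first. Let $p=k/m$. A \emph{mask} is an $n\times m$ matrix of independent $\mathrm{Bernoulli}(p)$ entries, indicating which ratings to request. The protocol uses four masks, so it requests at most $4k$ ratings per rater in expectation; we rescale $k$ at the end. We write $P_V$ for the orthogonal projection onto a subspace $V$.

\begin{algorithm}[t]
\caption{First round: finding a subspace $V_0$ of dimension $k$.}\label{alg:one}
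\begin{algorithmic}[1]
\State Draw a mask $E$. Let $Y^0$ hold the answers, with zeros elsewhere.
\State Obtain $Y$ from $Y^0$ by zeroing each row and column in which $E$ has more than $6k$ ones.
\State Output the span $V_0\subseteq\R^m$ of the top $k$ right singular vectors of $Y$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Second round: splitting $V_0$ into blocks and estimating each row.}\label{alg:two}
\begin{algorithmic}[1]
\State Draw three independent masks and request all their ratings together.
\State For $s=1,2,3$, let $z_i^s=p^{-1/2}P_{V_0}(\text{row $i$ of the answers under mask $s$})$.
\State $V\gets V_0$, \ $\hat A\gets0$, \ $\lambda\gets32m$.
\While{$d:=\dim V\ge1$}
\State $\kappa\gets d/(2m)$, \ $G_0\gets\lambda I$. \Comment{matrices act on $V$}
\For{$i=1,\dots,n$}
\State $z_i\gets P_Vz_i^1$, \ $w_i\gets\min\{1,\kappa/(z_i^\top G_{i-1}^{-1}z_i)\}$, \ $G_i\gets G_{i-1}+w_iz_iz_i^\top$.
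\EndFor
\State Round each entry of $M=\lambda G_n^{-1}$ to the nearest multiple of $1/(10k^2)$, giving $\bar M$.
\State Let $B$ be the span of the top $\lceil d/2\rceil$ eigenvectors of $\bar M$.
\For{$i=1,\dots,n$}
\State Let $\eta_i$ be $\ip{P_Bz_i^1}{P_Bz_i^2}/\dim B$, clipped to $[0,1]$.
\State Let $\hat b_i(B)$ be the projection of $\eta_iP_Bz_i^3$ onto the ball of radius $\sqrt k$.
\State $\hat A_i\gets\hat A_i+p^{-1/2}\hat b_i(B)$.
\EndFor
\State $V\gets V\cap B^\perp$.
\EndWhile
\State Output $\hat A$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:one} is ordinary spectral truncation, except that it keeps $k$ directions and not $r$. These suffice to hold the reliable tastes together with everything the adversaries can plant above the noise level.

This is not yet an estimate, since a rater cannot fit $k$ coefficients with $k$ noisy ratings. Algorithm~\ref{alg:two} therefore sorts the directions of $V_0$ by how many raters need them. In each pass, every rater may raise $\log\det G$ by the same amount $\kappa$. The total budget is $d/2$, so $G$ stays small on half of $V$. That half is split off as a block $B$. A group whose rows have low rank spends its budget on few directions, which then survive into the small blocks. Finally each rater keeps only the blocks where her own signal exceeds the noise, as in block thresholding \citep{Cai99}. The orthonormal basis of $V$ used for rounding, and all ties, are fixed by a deterministic rule. We read $\kappa/0$ as $\infty$.

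\paragraph{What the adversaries can try.}
They can try to crowd the reliable tastes out of $V_0$, but a random mask does not let them create enough large singular values. They can vote for decoy directions in Algorithm~\ref{alg:two}, but their votes only enlarge $G$ and cannot cancel reliable votes. Lastly, they can try to align the blocks with the noise of the second round. The rounding step prevents this. It limits their influence on the blocks to $O(k^2\log k)$ bits, too few to fit the noise of many raters.

\section{Assumptions and Approach}\label{sec:model}

Throughout, $n\le m$, and $r\ge1$ and $2\le k\le m$ are integers. The reliable set $\good\subseteq[n]$ has size $h=\alpha n$, and $f=n-h$. For a matrix $X$, we write $X_S$ for its rows in $S$. All implicit constants are absolute. Running times count arithmetic operations and eigendecompositions.

\begin{assumption}[Reliable ratings]\label{ass}
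The ratings $\tilde A_{ij}\in[0,1]$, for $i\in\good$ and $j\in[m]$, are independent with means $A^*_{ij}$. Rater $i$ answers $\tilde A_{ij}$ whenever she is asked about item $j$. The set $\good$ and these ratings are independent of the manager's random choices.
\end{assumption}

\begin{definition}[Protocols]
In each round, the manager publishes a set of rater--item pairs, which may depend on earlier answers. Raters outside $\good$ answer their assigned pairs with arbitrary values in $[0,1]$. They may use $\good$, $A^*$, all of $\tilde A$, and all assignments published so far, including the current one. A protocol has \emph{load} $k$ if, on every instance, each rater is assigned at most $k$ items in expectation.
\end{definition}

For an output $\hat A$ and a nonempty $S\subseteq\good$, define
\[
\err(S)=\frac{\E\|\hat A_S-A^*_S\|_F^2}{|S|\,m},\qquad
\Delta_r(S)=\min_{\rank X\le r}\|A^*_S-X\|_F^2 .
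\]
Then $R_T$ is the infimum, over $T$-round protocols of load $k$, of the worst value of $\err(\good)$ over instances with $|\good|=h$ and $\rank A^*\le r$. Theorem~\ref{thm:intro} follows from the next three results, all under Assumption~\ref{ass}. The first needs no rank assumption.

\begin{theorem}[Two rounds]\label{thm:two}
Let $k\le m^{1/3}$. There is a polynomial-time two-round protocol of load $k$, depending only on $n,m,k$, such that for every fixed nonempty $S\subseteq\good$ and every $r\ge1$,
\[
\err(S)=O\Big(\frac{\Delta_r(S)}{|S|\,m}\log k+\frac{rm}{|S|\,k}\log^2k\Big).
\]
\end{theorem}

\begin{theorem}[One round]\label{thm:one}
Given $r$ and $f$, there is a polynomial-time one-round protocol of load $k$ with $\err(\good)=O(\min\{1,\rho+\sqrt{\gamma\rho}\})$ whenever $\rank A^*\le r$.
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
(a) For every $T$, $R_T=\Omega(\min\{1,\rho\})$, even if the manager knows $\good$.
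(b) $R_1=\Omega(\min\{1,\sqrt{\gamma\rho}\}/\log k)$, even if the adversaries see only those entries of $\tilde A$ that were requested.
\end{theorem}

Part (b) covers every rule for assigning items, not only random masks.

\paragraph{Quantiles.}
Let $T_i$ and $T_i^*$ indicate the top $\beta m$ entries of $\hat A_i$ and of $A_i^*$. Then
\[
\ip{T_i^*-T_i}{A_i^*}\le\ip{T_i^*-T_i}{A_i^*-\hat A_i}\le\sqrt{2\beta m}\,\|A_i^*-\hat A_i\|.
\]
So the expected loss in mean quality, averaged over reliable raters, is at most $\sqrt{2\err(\good)/\beta}$. For $m=n$ large and $\rank A^*\le r$, Theorem~\ref{thm:two} makes this at most $\epsilon$ with $k=\tilde O(r/\alpha\beta\epsilon^2)$. For $r=1$, compare the load $O(1/\beta\alpha^3\epsilon^4)$ in Proposition~1 of \citet{SVC16}, which uses one round and assumes a common ranking.

We analyze Algorithm~\ref{alg:one} in Section~\ref{sec:V} and Algorithm~\ref{alg:two} in Section~\ref{sec:A}, with $S$ and $r$ fixed. Section~\ref{sec:single} treats a single round. Full proofs are in the appendices.

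\section{Recovering $V_0$ (Algorithm~\ref{alg:one})}\label{sec:V}

The first round loses no more than the error we are aiming for.

\begin{proposition}\label{prop:V}
Algorithm~\ref{alg:one} satisfies $\E\|A^*_S(I-P_{V_0})\|_F^2\le\Delta_r(S)+O(rm^2/k)$.
\end{proposition}

Sampling noise has singular values of order $\sqrt k$. We must show that truncation after $k$ directions discards nothing above that level. Call a row or column of a $0/1$ matrix \emph{heavy} if it has more than $6k$ ones, and let $\sigma_k$ denote the $k$th largest singular value.

\begin{lemma}\label{lem:rank}
With probability $1-O(m^{-2})$, a mask $E$ has the following property. Every matrix $Y$ that satisfies $|Y_{ij}|\le E_{ij}$ and vanishes on the heavy rows and columns of $E$ has $\sigma_k(Y)=O(\sqrt k)$.
\end{lemma}

Bounds on the number of large eigenvalues of a labeled expander are familiar from \citet{BRS11}. To reach the level $\sqrt k$ we use more of the randomness of $E$ than its expansion. Whatever the adversaries write, $\ip YX\le\sum_{ij}E_{ij}|X_{ij}|$ for every $X$. The right side does not involve their answers. We bound it uniformly over $X$ of small nuclear norm by symmetrization and contraction, in the manner of \citet{SS05}. A penalty on degrees keeps factors of $\log m$ out of the bound. See Appendices~\ref{app:rank} and~\ref{app:V}.

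\section{Recovering $\hat A$ (Algorithm~\ref{alg:two})}\label{sec:A}

In this section we condition on $\tilde A$ and on the first round, so $V_0$ is fixed. For $i\in S$, put $b_i=\sqrt p\,P_{V_0}\tilde A_i$. Then $\|b_i\|^2\le k$. The vectors $z_i^s$, for $i\in S$ and $s\le3$, are independent, with mean $b_i$ and covariance at most $I$. We measure the complexity of the group by
\[
\LD=\log\det\Big(I+\frac1\lambda\sum_{i\in S}b_ib_i^\top\Big).
\]

\begin{proposition}\label{prop:A}
Algorithm~\ref{alg:two} satisfies $p\,\E\|\hat A_S-\tilde A_SP_{V_0}\|_F^2=O\big((m\LD+m+k^3\log k)\log k\big)$.
\end{proposition}

The blocks are determined by $V_0$ and the rounded matrices $\bar M$. Each entry of $\bar M$ takes at most $21k^2$ values, and these matrices have at most $2k^2$ entries in total. So the sequence of blocks lies in a family, fixed before the second round, of size at most $e^\Gamma$, where $\Gamma=2k^2\log(21k^2)$. We handle its dependence on the data by a description-length argument \citep[cf.][]{DFHPRR15}. By Jensen's inequality,
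\begin{equation}\label{eq:max}
\E\max_vX_v\le\Gamma\quad\text{for any at most $e^\Gamma$ random variables with }\E e^{X_v}\le1 .
\end{equation}

The proposition rests on two lemmas. The first says that in a fixed block, a rater pays the smaller of her signal and the dimension.

\begin{lemma}\label{lem:shrink}
For a fixed nonzero subspace $B\subseteq V_0$ and $i\in S$,
\[
\E\|\hat b_i(B)-P_Bb_i\|^2\le11\min\{\|P_Bb_i\|^2,\dim B\}+1 .
\]
\end{lemma}

The second says that the blocks we construct make this price small.

\begin{lemma}\label{lem:halve}
For every adversary, the block $B$ produced in any given pass satisfies
\[
\E\sum_{i\in S}\min\{\|P_Bb_i\|^2,\dim B\}=O(m\LD+m+k\Gamma).
\]
\end{lemma}

To prove Lemma~\ref{lem:halve}, we run an imaginary pass in which only the members of $S$ take part, voting with their noiseless vectors. We show by induction that the real matrix $G$ always dominates half of the imaginary one. This removes the adversaries from the analysis. See Appendices~\ref{app:halve}--\ref{app:two}.

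\section{Recovering $\hat A$ in a Single Round (Algorithm~\ref{alg:filter})}\label{sec:single}

In one round, the fitted subspace may depend on the same noise that we then project onto it. Each direction we keep can therefore cost the full operator norm of that noise. Algorithm~\ref{alg:filter} keeps $D$ directions, and removes raters until that many suffice. Its loop is the subspace isotropic filter of \citet{DKKLT21}, designed for list-decodable mean estimation. The constant $C_0$ is that of Lemma~\ref{lem:conc} below.

\begin{algorithm}[h]
\caption{Estimation in one round.}\label{alg:filter}
\begin{algorithmic}[1]
\State Draw a mask. Replace each answer $y$ by a $\mathrm{Bernoulli}(y)$ bit, giving a matrix $Z$ with rows $z_i$.
\State $D\gets\lceil4r+\sqrt{rfk/m}\,\rceil$, \ $\nu\gets C_0^2k$, \ $w_i\gets1$ for all $i$. If $D>m$, output $0$.
\While{the $D$th largest eigenvalue of $G=\sum_iw_iz_iz_i^\top$ exceeds $D\nu/r$}
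\State Let $Q$ invert $G$ on its top $D$ eigenvectors and vanish on their complement.
\State $\tau_i\gets z_i^\top Qz_i$, then $w_i\gets w_i(1-\tau_i/\max_{l:w_l>0}\tau_l)$, for all $i$.
\EndWhile
\State Let $\Pi$ project onto the top $D$ eigenvectors of $G$. Output $Z\Pi/p$, clipped to $[0,1]$.
\end{algorithmic}
\end{algorithm}

The filter loses $O(rf/D)$ reliable raters. The noise in $D$ directions costs as much as losing $O(Dm/k)$ more. Balancing the two gives Theorem~\ref{thm:one} (Appendix~\ref{app:one}).

The attack in Appendix~\ref{app:frame} shows that this balance is forced. It places a small group of raters on each edge of a complete graph, and lets each vertex be a community. The ratings are arranged so that every community, viewed alone, has exactly the distribution of a reliable one. The number of fake raters needed is quadratic in the number of victims, which explains the square root. Overlapping planted sets were used in a similar way by \citet{Ste17} for semirandom planted clique.

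\section{Open Directions and Related Work}

\paragraph{Future directions.}
We do not know whether the logarithms in Theorem~\ref{thm:intro} are needed, or whether two rounds suffice when $k>m^{1/3}$. Lemma~\ref{lem:rank} relies on the manager assigning the items, so Theorem~\ref{thm:two} does not cover fake raters who choose what to rate. When $n>m$, one can apply Theorem~\ref{thm:two} separately to groups of at most $m$ raters. The resulting error is $\tilde O(r/\alpha k)$, and we have no matching lower bound in that regime.

\paragraph{Related work.}
The model of \citet{SVC16} led to list-decodable and semi-verified learning \citep{CSV17,MV18}, where the reliable data describe one common target. List-decodable subspace recovery \citep{RY20,BK21} allows higher rank, for fully observed points under distributional assumptions. We never identify the reliable subspace, which can be computationally hard \citep{HM13}. Multi-task learning with outlying tasks is studied by \citet{DW23}, \citet{TGF23} and \citet{HFY25}, with guarantees that depend on the proportion or the structure of the outliers. The aim of serving every subset of honest users at once comes from \citet{Chr14,Chr16}, who proves online regret bounds of that form.

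\citet{CHLLN23} separate adversaries who see the clean data from those who do not, in Gaussian mean testing. \citet{BV25} show that for i.i.d.\ data the two kinds are equivalent up to a polynomial increase in sample size. In our setting the adversaries see all reliable ratings in both cases. The separation comes only from when the questions are published.

\appendix
\section{Deferred Proofs}

\subsection{Results Used from Earlier Work}

\paragraph{Regularized graphs} \citep[Theorem~2.1, in its $\ell_2$ form]{LLV17}.
Consider a graph on $N$ vertices with independent edges of probability at most $d/N$, and adjacency matrix $X$. With probability at least $1-N^{-3}$ the following holds. Reduce in any way the weights of the edges incident to at most $10N/d$ vertices. If every row of the resulting matrix $X'$ has squared Euclidean norm at most $d'$, where $d'\ge1$, then $\|X'-\E X\|_\op=O(\sqrt d+\sqrt{d'})$.

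\paragraph{Contraction} \citep[Lemma~5]{MZ03}.
Let $\varepsilon_l$ be independent uniform signs, and let $F,F_l$ be real functions of a parameter $\theta$. For any $1$-Lipschitz $\phi$,
\[
\E\sup_\theta\Big[F(\theta)+\sum_l\varepsilon_l\phi(F_l(\theta))\Big]\le\E\sup_\theta\Big[F(\theta)+\sum_l\varepsilon_lF_l(\theta)\Big].
\]

\paragraph{Barrier step} \citep[Lemma~3.3]{BSS12}.
For symmetric $X\prec uI$, let $\Phi_u(X)=\tr(uI-X)^{-1}$. Let $u'>u$, and suppose that
\[
U(\xi):=\frac{\xi^\top(u'I-X)^{-2}\xi}{\Phi_u(X)-\Phi_{u'}(X)}+\xi^\top(u'I-X)^{-1}\xi\le1 .
\]
Then $X+\xi\xi^\top\prec u'I$ and $\Phi_{u'}(X+\xi\xi^\top)\le\Phi_u(X)$.

\medskip
We record two consequences.

\begin{lemma}\label{lem:conc}
Let $Z$ have at most $m$ rows, $m$ columns, and independent Bernoulli entries of mean at most $k/m$. Let $d_i$ and $d'_j$ be its row and column sums, and put $a_i=\min\{1,6k/d_i\}$ and $a'_j=\min\{1,6k/d'_j\}$.
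\begin{enumerate}
\item[(i)] Each row or column is heavy with probability at most $e^{-3k}$, even given that a specified entry is $1$.
\item[(ii)] With probability $1-O(m^{-3})$, at most $5m/k$ rows and at most $5m/k$ columns are heavy, and the matrix $Z'_{ij}=(a_ia'_j)^{1/2}Z_{ij}$ satisfies $\|Z'-\E Z\|_\op\le C_0\sqrt k$.
\end{enumerate}
\end{lemma}

\begin{proof}
A sum of independent bits with mean at most $\mu$ reaches $t\ge\mu$ with probability at most $(e\mu/t)^t$. Part (i) follows from $(e/5)^{5k}\le e^{-3k}$. Rows are independent, so $5m/k$ or more are heavy with probability at most $(eke^{-3k}/5)^{5m/k}\le e^{-10m}$. The same holds for columns. Now view $Z$ as a bipartite graph on $N=2m$ vertices, and apply the theorem on regularized graphs with $d=2k$ and $d'=6k$.
\end{proof}

The next lemma adapts the pruning argument of \citet[Proposition~B.1]{CSV17}.

\begin{lemma}\label{lem:prune}
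Let $\xi_1,\dots,\xi_N\in\R^d$ be independent with $\E\xi_i\xi_i^\top\preceq I$. There are bits $g_i$, each a function of $\xi_1,\dots,\xi_i$, such that
\[
\Pr[g_i=1\mid\xi_1,\dots,\xi_{i-1}]\ge\tfrac12,\qquad g_i\|\xi_i\|^2\le4d,\qquad\sum_ig_i\xi_i\xi_i^\top\preceq8(d+N)I .
\]
\end{lemma}

\begin{proof}
Start with $X=0$ and $u=8d$. At step $i$, put $u'=u+8$, and set $g_i=1$ exactly when $U(\xi_i)\le1$ and $\|\xi_i\|^2\le4d$. Then add $g_i\xi_i\xi_i^\top$ to $X$ and replace $u$ by $u'$. The barrier step maintains $X\prec uI$ and $\Phi_u(X)\le1/8$. Since $\Phi_u(X)-\Phi_{u'}(X)\ge8\tr(u'I-X)^{-2}$, the conditional mean of $U(\xi_i)$ is at most $1/8+1/8$. By Markov's inequality, each of the two tests fails with conditional probability at most $1/4$.
\end{proof}

\subsection{Few Large Singular Values (Proof of Lemma~\ref{lem:rank})}\label{app:rank}

All suprema below are over vectors $u_1,\dots,u_n,v_1,\dots,v_m\in\R^k$ with $\sum_i\|u_i\|^2\le1$ and $\sum_j\|v_j\|^2\le1$. Let $C_1=C_0+\sqrt{10}$. Using the row and column sums of $E$, define the penalty
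\[
\pi_E(u,v)=C_1\sqrt k\,\Big[\sum_i(1+d_i/k)\|u_i\|^2+\sum_j(1+d'_j/k)\|v_j\|^2\Big].
\]
Its mean $\bar\pi(u,v)$ over $E$ is at most $4C_1\sqrt k$.

Suppose the event of Lemma~\ref{lem:conc}(ii) holds for $E$. The matrix with entries $p(1-(a_ia'_j)^{1/2})$ has at most $10m^2/k$ nonzero entries, so its Frobenius norm is at most $\sqrt{10k}$. Hence the matrix with entries $(a_ia'_j)^{1/2}(E_{ij}-p)$ has operator norm at most $C_1\sqrt k$. As $1/a_i\le1+d_i/k$, and likewise for columns,
\begin{equation}\label{eq:lin}
\Big|\sum_{ij}(E_{ij}-p)\ip{u_i}{v_j}\Big|\le\pi_E(u,v)\quad\text{for all }u,v .
\end{equation}

We need a similar bound with $|\ip{u_i}{v_j}|$ in place of $\ip{u_i}{v_j}$. Let
\[
\Psi=\sup\Big[\sum_{ij}(E_{ij}-p)\,|\ip{u_i}{v_j}|-\pi_E-\bar\pi\Big].
\]
Taking $u=v=0$ shows that $\Psi\ge0$. Let $E'$ be an independent mask. The sum $\pi_E+\pi_{E'}$ depends on the masks only through $E+E'$. Given $E+E'$, the nonzero entries of $E-E'$ are independent uniform signs. Jensen's inequality and then contraction give
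\begin{align*}
\E\Psi&\le\E\sup\Big[\sum_{ij}(E_{ij}-E'_{ij})\,|\ip{u_i}{v_j}|-\pi_E-\pi_{E'}\Big]\\
&\le\E\sup\Big[\sum_{ij}(E_{ij}-E'_{ij})\ip{u_i}{v_j}-\pi_E-\pi_{E'}\Big].
\end{align*}
The last supremum is $0$ when \eqref{eq:lin} holds for both masks. It is always at most $\|E-E'\|_\op\le m$. So $\E\Psi=O(m^{-2})$, and $\Psi\le1$ with probability $1-O(m^{-2})$.

Suppose that $\Psi\le1$, and let $Y$ be as in the lemma, with $\sigma_k(Y)>0$. Let $u_i$ and $v_j$ be the rows of the matrices of its top $k$ left and right singular vectors, divided by $\sqrt k$. They vanish at heavy indices, so $\pi_E(u,v)\le14C_1\sqrt k$. Also $\sum_{ij}\ip{u_i}{v_j}^2=1/k$, so $p\sum_{ij}|\ip{u_i}{v_j}|\le p\sqrt{nm/k}\le\sqrt k$. Therefore
\[
\sigma_k(Y)\le\sum_{ij}Y_{ij}\ip{u_i}{v_j}\le\sum_{ij}E_{ij}|\ip{u_i}{v_j}|\le\sqrt k+18C_1\sqrt k+1.\tag*{\qed}
\]

\subsection{Proof of Proposition~\ref{prop:V}}\label{app:V}

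Let $P=P_{V_0}$. Let the columns of $W$ be the top $\min\{r,|S|\}$ left singular vectors of $A^*_S$; this matrix is not random. Then
\[
\|A^*_S(I-P)\|_F^2\le\Delta_r(S)+\|W^\top A^*_S(I-P)\|_F^2 .
\]
Write $pA_S^*=Y_S+(pA_S^*-Y^0_S)+F$, where $F=Y_S^0-Y_S$ holds the zeroed answers. We bound the three terms in turn.

First, $\|W^\top Y_S(I-P)\|_F^2\le r\sigma_k(Y)^2$. The row and column sums of $Y$ are at most $6k$, so $\|Y\|_\op\le6k$ always. With Lemma~\ref{lem:rank}, this term has mean $O(rk)$.

Second, the entries of $pA_S^*-Y_S^0$ are independent and centered, with variance at most $p$. So $\E\|W^\top(pA_S^*-Y_S^0)\|_F^2\le rpm=rk$.

Third, $\E\|W^\top F\|_F^2\le r\|\E FF^\top\|_\op$. The matrix $\E FF^\top$ is symmetric and entrywise nonnegative, so its norm is at most its largest row sum. By Cauchy--Schwarz and Lemma~\ref{lem:conc}(i), the $i$th row sum is at most
\[
\sum_jp\,\E\big[d_j'\,\mathbf 1\{\text{row $i$ or column $j$ is heavy}\}\bigm|E_{ij}=1\big]\le k(k+2)\sqrt{2e^{-3k}}=O(1).
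\]
Together, $\E\|W^\top A^*_S(I-P)\|_F^2=O(rk/p^2)=O(rm^2/k)$.\qed

\subsection{Halving (Proof of Lemma~\ref{lem:halve})}\label{app:halve}

Fix a pass. Its dimension $d\le k$ is not random.

\paragraph{Step 1: $G_n$ is small on $B$.}
By the matrix determinant lemma,
\[
\log\det(G_n/\lambda)=\sum_i\log(1+w_iz_i^\top G_{i-1}^{-1}z_i)\le n\kappa\le d/2 .
\]
All eigenvalues of $G_n/\lambda$ are at least $1$. Hence $M$ has at least $\lceil d/2\rceil$ eigenvalues that are at least $1/e$. Rounding gives $\|\bar M-M\|_\op\le\delta:=1/(10k)$. So $\bar M+\delta I$ is positive semidefinite, and is at least $1/e$ on its invariant subspace $B$. As operators on $V$, therefore, $P_B\preceq e(\bar M+\delta I)\preceq e(M+2\delta I)$. Write $\bar b_i=P_Vb_i$. Since $\|\bar b_i\|^2\le k$,
\begin{equation}\label{eq:PB}
\|P_Bb_i\|^2\le e\lambda\,\bar b_i^\top G_n^{-1}\bar b_i+1 .
\end{equation}

\paragraph{Step 2: the imaginary pass.}
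Fix any one of the at most $e^\Gamma$ possible subspaces $V$. For $i\in S$, let $\xi_i=P_Vz_i^1-\bar b_i$. Take the bits $g_i$ from Lemma~\ref{lem:prune}, with $S$ in increasing order. They satisfy $\sum_ig_i\xi_i\xi_i^\top\preceq16mI=\lambda I/2$. For $i\in S$, define recursively
\[
H_i=\lambda I+\sum_{l\in S,\ l<i}g_l\omega_l\bar b_l\bar b_l^\top,\qquad x_i=\bar b_i^\top H_i^{-1}\bar b_i,\qquad\omega_i=\min\Big\{1,\frac\kappa{8x_i}\Big\},
\]
and let $y_i=\min\{1,8x_i/\kappa\}$. Thus $\omega_ix_i=\kappa y_i/8\le1$.

The determinants of the $H_i$ telescope, as in the elliptical potential lemma \citep{APS11}. Using $\log(1+x)\ge x/2$ on $[0,1]$,
\begin{equation}\label{eq:pot}
\frac\kappa{16}\sum_{i\in S}g_iy_i\le\sum_{i\in S}\log(1+g_i\omega_ix_i)=\log\det\Big(I+\frac1\lambda\sum_{i\in S}g_i\omega_i\bar b_i\bar b_i^\top\Big)\le\LD .
\end{equation}
The last step uses $g_i\omega_i\le1$ and eigenvalue interlacing.

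The number $y_i\in[0,1]$ is determined by the earlier $\xi_l$. Given those, $e^{-g_iy_i}$ has mean at most $1-(1-e^{-y_i})/2\le e^{-y_i/4}$. So $\E\exp\sum_i(y_i/4-g_iy_i)\le1$ for each fixed $V$. By \eqref{eq:max} and \eqref{eq:pot}, for the subspace $V$ that actually occurs,
\begin{equation}\label{eq:y}
\E\sum_{i\in S}y_i\le64\LD/\kappa+4\Gamma .
\end{equation}

\paragraph{Step 3: the real pass dominates it.}
Take the actual $V$. We claim that, for all $i\in S$,
\[
H_i\preceq2G_{i-1}\qquad\text{and}\qquad w_i\ge g_i\omega_i .
\]
Assume the second inequality for all earlier members of $S$. Since $\bar b_l\bar b_l^\top\preceq2z_lz_l^\top+2\xi_l\xi_l^\top$,
\[
H_i\preceq\lambda I+2\sum_{l\in S,\ l<i}w_lz_lz_l^\top+2\sum_{l\in S}g_l\xi_l\xi_l^\top\preceq2G_{i-1}.
\]
Here we used only that raters outside $S$ add positive semidefinite terms to $G$. If $g_i=1$, it follows that
\[
z_i^\top G_{i-1}^{-1}z_i\le2\bar b_i^\top G_{i-1}^{-1}\bar b_i+2\|\xi_i\|^2/\lambda\le4x_i+\kappa/2 .
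\]
So $\omega_iz_i^\top G_{i-1}^{-1}z_i\le\kappa$. As $\omega_i\le1$, this gives $w_i\ge\omega_i$ and completes the induction.

\paragraph{Conclusion.}
For every $i\in S$ we now have $\bar b_i^\top G_n^{-1}\bar b_i\le2x_i$. Since $2e\lambda\cdot\kappa/8=4ed$, inequality \eqref{eq:PB} gives $\min\{\|P_Bb_i\|^2,d\}\le4ed\,y_i+1$. Sum over $S$, and use \eqref{eq:y} and $d/\kappa=2m$.\qed

\subsection{Shrinkage (Proof of Lemma~\ref{lem:shrink})}

Let $d=\dim B$, $b=P_Bb_i$, $t=\|b\|^2$ and $P_Bz_i^s=b+\xi^s$. The statistic
\[
X=\ip{b+\xi^1}{b+\xi^2}=t+\ip b{\xi^1}+\ip b{\xi^2}+\ip{\xi^1}{\xi^2}
\]
has mean $t$. Its three random terms are uncorrelated, so its variance is at most $2t+d$. Projection onto a ball containing $b$ does not increase the error, and $\xi^3$ is independent of $\eta_i$. So the error is at most $t\,\E(1-\eta_i)^2+d\,\E\eta_i^2$.

If $t\le2d$, this is at most $t+(t^2+2t+d)/d\le5t+1\le10\min\{t,d\}+1$. If $t>2d$, then $\eta_i<1$ requires $X<t/2$. By Chebyshev's inequality this has probability at most $10/t$. The error is then at most $10+d\le11d$.\qed

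\subsection{Proofs of Proposition~\ref{prop:A} and Theorem~\ref{thm:two}}\label{app:two}

\begin{proof}[Proof of Proposition~\ref{prop:A}]
For a fixed $B$, the losses $L_i(B)=\|\hat b_i(B)-P_Bb_i\|^2$, $i\in S$, are independent and lie in $[0,4k]$. Let $\bar L_i(B)$ be their means. Since $e^x\le1+2x$ on $[0,1]$,
\[
\E\exp\sum_{i\in S}\frac{L_i(B)-2\bar L_i(B)}{4k}\le1 .
\]
By \eqref{eq:max}, the block $B$ actually produced in a given pass satisfies
\[
\E\sum_{i\in S}L_i(B)\le2\,\E\sum_{i\in S}\bar L_i(B)+4k\Gamma .
\]
By Lemmas~\ref{lem:shrink} and~\ref{lem:halve}, this is $O(m\LD+m+k\Gamma)$. There are $\lfloor\log_2k\rfloor+1$ blocks, and they decompose $V_0$ orthogonally. So $p\|\hat A_i-P_{V_0}\tilde A_i\|^2=\sum_BL_i(B)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $N=\tilde A_S-A_S^*$. Its entries are independent, bounded and centered, so $\E\|N\|_\op^2=O(m)$ \citep[Theorem~4.4.5]{Ver18}. However $V_0$ depends on $N$, we have
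\[
\E\|NP_{V_0}\|_F^2\le k\,\E\|N\|_\op^2=O(km).
\]
The matrix with rows $b_i$ is $\sqrt p\,\tilde A_SP_{V_0}$, and its squared singular values are at most $mk$. The top $r$ of them contribute at most $r\log(1+k)$ to $\LD$. For the others we use $\log(1+x)\le x$ and the Eckart--Young theorem. This gives
\[
\LD\le r\log(1+k)+\frac{2p}\lambda\big(\Delta_r(S)+\|NP_{V_0}\|_F^2\big).
\]
Now write
\[
\hat A_S-A_S^*=(\hat A_S-\tilde A_SP_{V_0})+NP_{V_0}-A_S^*(I-P_{V_0}).
\]
Propositions~\ref{prop:V} and~\ref{prop:A} give
\[
\E\|\hat A_S-A^*_S\|_F^2=O\Big((\Delta_r(S)+km)\log k+\frac mk(rm+k^3)\log^2k\Big).
\]
When $k^3\le m$, this is the claimed bound. To obtain load $k$, run the protocol with $\lfloor k/4\rfloor$ in place of $k$. For $k<8$, the output $\hat A=0$ already meets the bound.
\end{proof}

\subsection{Filtering (Proof of Theorem~\ref{thm:one})}\label{app:one}

The error never exceeds $1$. We have $D\le5r+\sqrt{rm}$, so $D>m$ forces $r>m/16$ and $\rho>1/16$, and then there is nothing to prove. Assume $D\le m$. Each iteration zeroes a weight, so there are at most $n$ iterations.

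The entries of $Z_\good$ are independent Bernoulli variables with means $pA^*_{ij}$. Let $K$ be the set of its rows that are not heavy and have no $1$ in a heavy column of $Z_\good$. Put $f_0=|\good\setminus K|$. Lemma~\ref{lem:conc}(i) gives $\E f_0\le h(1+k)e^{-3k}\le h/k$. The reweighting in Lemma~\ref{lem:conc}(ii) leaves the rows in $K$ unchanged. So, with probability $1-O(m^{-3})$,
\[
\|Z_K-pA^*_K\|_\op^2\le\nu .
\]
We work on this event.

\paragraph{Few reliable raters are removed.}
In any iteration, $\sum_iw_i\tau_i=\tr QG=D$ and $\tr Q\le r/\nu$. Let $X$ have rows $\sqrt{w_i}z_i$ for $i\in K$. Then $X=X_0+X_1$, with $\rank X_0\le r$ and $\|X_1\|_\op^2\le\nu$. Also $X^\top X\preceq G$, so $\|XQ^{1/2}\|_\op\le1$. With $P$ the projection onto the column space of $X_0$,
\[
\sum_{i\in K}w_i\tau_i=\|PXQ^{1/2}\|_F^2+\|(I-P)X_1Q^{1/2}\|_F^2\le r+\nu\tr Q\le2r .
\]
So the weight removed from $K$ is at most $2r/(D-2r)\le4r/D$ times the weight removed elsewhere. The latter totals at most $f+f_0$. Let $K'$ be the set of $i\in K$ whose final weight is at least $1/2$. Then
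\[
|\good\setminus K'|\le f_0+8r(f+f_0)/D\le8rf/D+3f_0 .
\]

\paragraph{The others are estimated well.}
At termination, $\|Z_{K'}(I-\Pi)\|_\op^2\le2D\nu/r$. Hence $pA^*_{K'}(I-\Pi)$ has squared operator norm at most $4D\nu/r+2\nu$. Its rank is at most $r$, so
\[
\|Z_{K'}\Pi-pA^*_{K'}\|_F^2=\|(Z_{K'}-pA^*_{K'})\Pi\|_F^2+\|pA^*_{K'}(I-\Pi)\|_F^2\le6D\nu .
\]
Clipping does not increase this error, and each reliable row outside $K'$ has squared error at most $m$. Therefore
\[
\err(\good)=O\Big(\frac{Dm}{hk}+\frac{rf}{hD}+\frac1k\Big)=O(\rho+\sqrt{\gamma\rho}),
\]
where we used $\sqrt{rfm/k}\,/h=\sqrt{\gamma\rho}$ and $1/k\le\rho$.\qed

\section{Examples of Hard Instances (Proof of Theorem~\ref{thm:lower})}

Both constructions use Bernoulli ratings with means $\frac12\pm\epsilon$, where $\epsilon\le\frac14$. The Kullback--Leibler divergence between these two laws is at most $16\epsilon^2$.

\subsection{Necessity of the Error $\rho$}

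This is the standard argument of Assouad, which we include to cover adaptive protocols. We may assume $r\le h$, since replacing a larger $r$ by $h$ leaves $\min\{1,\rho\}=1$ unchanged. Form $r$ groups of $\lfloor h/r\rfloor$ reliable raters. Together they contain at least $h/2$ raters. Everyone else always answers $0$. For a uniform $\theta\in\{\pm1\}^{r\times m}$, members of group $l$ rate item $j$ with mean $\frac12+\epsilon\theta_{lj}$, where $\epsilon^2=\min\{1,\rho\}/32$.

Let $N_{lj}$ count the members of group $l$ who are asked about $j$. By the chain rule, the divergence from the transcript's law under $\theta$ to its law with $\theta_{lj}$ flipped is at most $16\epsilon^2\E_\theta N_{lj}$. The average of $\E_\theta N_{lj}$ over $(l,j)$ is at most $hk/(rm)=1/\rho$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\sqrt{8\epsilon^2/\rho}\le1/2$. Any estimate has squared distances to $\frac12+\epsilon$ and $\frac12-\epsilon$ that sum to at least $2\epsilon^2$. So the average error on the grouped raters is at least $\epsilon^2/2$, and $R_T\ge\epsilon^2/4$.\qed

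\subsection{Necessity of a Second Round}\label{app:frame}

Set
\[
t=12+\lceil\log_2k\rceil,\qquad g=\Big\lfloor\frac{tm}{12k}\Big\rfloor\ge\frac m{2k},\qquad\epsilon^2=\frac1{32t}.
\]
If $h<rg$, then $\rho\ge12/t$. If $f<rg$, then $\gamma\le t\rho$. In both cases part (b) follows from part (a). Otherwise let
\[
q=1+\Big\lfloor\min\Big\{\frac h{rg},\sqrt{\frac f{rg}}\Big\}\Big\rfloor .
\]
Then $2\le q\le1+\sqrt{2k}$, so $q^2\le2^t$.

\paragraph{Communities.}
A \emph{gadget} has one group of $g$ raters for each pair $\{a,a'\}\subseteq[q]$. Its \emph{community} $a$ is the union of the $q-1$ groups whose pair contains $a$. We use $r$ disjoint gadgets. They fit among the $n$ raters, because
\begin{equation}\label{eq:fit}
rg(q-1)\le h\qquad\text{and}\qquad rg\binom{q-1}2\le f .
\end{equation}
Raters are placed in these roles by a uniformly random permutation, independent of the protocol's assignment $\Omega$. Raters outside the gadgets always answer $0$.

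Call an item \emph{thin} for a gadget if each of its groups has fewer than $t$ members assigned to that item. Since $\E|\Omega|\le nk$, the expected number of items with at most $2nk/m$ assigned raters is at least $m/2$. For such an item, with $d$ assigned raters, a given group contains $t$ or more of them with probability at most
\[
\binom dt\Big(\frac gn\Big)^t\le\Big(\frac{2ekg}{mt}\Big)^t\le2^{-t}.
\]
There are at most $q^2/2$ groups. So each gadget has at least $m/4$ thin items in expectation.

\paragraph{One distribution of answers.}
Given $\Omega$ and the roles, we generate signs $\theta_{aj}$, $a\in[q]$, and answers, independently for each gadget and each item $j$.

If $j$ is not thin, give all $q$ communities the same uniform sign $s$. Draw all answers independently from $\mathrm{Bernoulli}(\frac12+\epsilon s)$.

If $j$ is thin, draw the $q$ signs independently and uniformly. Consider a group $\{a,a'\}$ with $u<t$ members assigned to $j$. Let $P_s=\mathrm{Bernoulli}(\frac12+\epsilon s)^{\otimes u}$. By Pinsker's inequality, the total variation distance $\delta$ between $P_+$ and $P_-$ is at most $\sqrt{8t\epsilon^2}=1/2$. So $Q=\min\{P_+,P_-\}/(1-\delta)$ is a probability distribution with $Q\le2P_s$ for both $s$. Independently of the other groups, draw this group's answers from
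\[
2P_s-Q\quad\text{if }\theta_{aj}=\theta_{a'j}=s,\qquad\qquad Q\quad\text{if }\theta_{aj}\ne\theta_{a'j}.
\]

\paragraph{Every community looks reliable.}
Fix $a$, and condition on $\Omega$ and the roles. In each gadget, the vector $\theta_a$ is uniform on $\{\pm1\}^m$. Now condition on $\theta_a$ as well. For a thin item, averaging over $\theta_{a'j}$ gives group $\{a,a'\}$ the law
\[
\tfrac12(2P_{\theta_{aj}}-Q)+\tfrac12Q=P_{\theta_{aj}}.
\]
Different groups of community $a$ involve different signs $\theta_{a'j}$, so they remain independent. For an item that is not thin, the same conclusion is immediate. Thus all answers of community $a$ are independent Bernoulli variables with means $\frac12+\epsilon\theta_{aj}$.

This yields a legal random instance for each $a$. Let $\good$ consist of community $a$ from every gadget, together with enough raters outside the gadgets to reach size $h$. This is possible by \eqref{eq:fit}. The rows of $A^*$ are $\frac12\mathbf 1+\epsilon\theta_a$ within each gadget and zero outside, so $\rank A^*\le r$. Both $\good$ and $A^*$ are independent of $\Omega$. The adversaries look at $\Omega$, the roles, $A^*$ and the reliable answers, and sample their own answers from the conditional law in the construction above. The manager's view then has the same distribution for every $a$.

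\paragraph{The error.}
A rater $i$ in group $\{a,a'\}$ is reliable in instances $a$ and $a'$. Her two squared errors satisfy
\[
\|\hat A_i-\tfrac12\mathbf 1-\epsilon\theta_a\|^2+\|\hat A_i-\tfrac12\mathbf 1-\epsilon\theta_{a'}\|^2\ge\tfrac12\epsilon^2\|\theta_a-\theta_{a'}\|^2 .
\]
Each thin item contributes $2$ in expectation to $\|\theta_a-\theta_{a'}\|^2$. So the right side has mean at least $\epsilon^2m/4$. Summing over the $rg\binom q2$ raters in the gadgets and averaging over the $q$ instances gives
\[
R_1\ge\frac{\epsilon^2\,rg(q-1)}{8h}\ge\frac{\epsilon^2}{16}\min\Big\{1,\frac{\sqrt{rgf}}h\Big\}=\Omega\Big(\frac{\min\{1,\sqrt{\gamma\rho}\}}{\log k}\Big).\tag*{\qed}
\]

\end{document}
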